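# Finite Termination of Sketched Bregman Projection Methods at the Sparsity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sketched Bregman projection (SBP) method finds structured solutions of a linear system by projecting onto $\tau$ sketched equations at a time. Its known linear rates degenerate, in the sparse case, as the $\ell_1$ weight $\lambda$ grows or the smallest nonzero entry of the solution shrinks. We show that its behaviour changes at a critical sketch size. For every strongly convex generating function and every matrix, SBP with Gaussian sketches never reaches the solution if $\tau$ is below the codimension of the dual solution set, and reaches it in finitely many steps if $\tau$ is above. Our main result bounds the number of steps for an $s$-sparse vector in $\mathbb R^n$ and independent Gaussian equations. If $\max\{(1+\delta)s,\log^Cn\}\le\tau\le n/4$ and $\lambda$ is large enough, then with high probability the unmodified method finds the exact solution within $\nu\log^Cn$ steps. Here $\nu\le s$ is the number of binary orders of magnitude among the nonzero entries. The bound does not depend on $\lambda$, on the smallest entry, or on a target accuracy. The sketch size $(1+\delta)s$ is optimal up to the factor $1+\delta$.

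## 1 Introduction

Row-action methods solve a consistent linear system
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\tag{1.1}$$
by enforcing a small part of it in each iteration. The randomized Kaczmarz method [2] enforces one equation, and the sketch-and-project method [3] enforces $\tau$ linear combinations of equations. The sparse Kaczmarz method [4, 5] replaces the orthogonal projection by the Bregman projection generated by
$$f(x)=\lambda\|x\|_1+\tfrac12\|x\|^2.\tag{1.2}$$
Yuan, Zhang, Wang and Zhang [1] combined these ideas in the SBP method
$$x^{k+1}=\arg\min_x D_f^{z^k}(x^k,x)\quad\text{subject to}\quad S_k^\top Ax=S_k^\top b,\tag{1.3}$$
where $S_k\in\mathbb R^{m\times\tau}$ and $z^k\in\partial f(x^k)$. Kostic and Salzo [6] studied a version for Legendre functions.

The method is motivated in [1] by the observation that a Bregman projection can send a set of positive measure to a single sparse point. The convergence theory does not use this property. It bounds the progress of a step by that of a Euclidean projection and then applies an error bound. For (1.2) and a solution $\bar x$, the resulting rates carry the factor $|\bar x|_{\min}/(|\bar x|_{\min}+2\lambda)$, where $|\bar x|_{\min}$ is the smallest nonzero modulus. Later work on averaging, momentum and block steps [7–10] also proves linear rates from error bounds or growth conditions.

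The role of the sketch size is understood for Euclidean projections [11]. Finite termination is known for the Bregman iteration that uses the whole matrix in every step [12], and "kicking" [13] shortens the stagnation phases of its linearized version. To our knowledge, it was not known how large a sketch must be for (1.3) to terminate, or whether its iteration count can be freed from $\lambda/|\bar x|_{\min}$.

We answer both questions. Theorem 3.1 identifies the critical sketch size for every $f$ and $A$. For an $s$-sparse vector and Gaussian equations it equals $s$. Theorem 4.1, the main result, shows that termination is already fast at $\tau=(1+\delta)s$, provided $s$ is at least polylogarithmic in $n$ and $\lambda$ is large. The number of steps is polylogarithmic for signals of polynomial dynamic range, and at most $s\log^Cn$ for all signals. When $s\ll n$, $\ell_1$ minimization on a single such sketch fails, since it needs about $2s\log(n/s)$ equations [14]. The method succeeds because the subgradient carries information between sketches.

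For large $\lambda$, the subgradient $z^k$ essentially moves in the cube $[-\lambda,\lambda]^n$, and each step maximizes $\langle z,\bar x\rangle$ over a random $\tau$-dimensional slice. A step therefore ends on about $\tau$ facets. If further facets accumulated nearby, the steps could shrink geometrically and the method would stall. Most of the proof is devoted to excluding this.

The proof borrows Gordon's escape theorem [16], the conditioning argument of Clarkson and Shor [17], and Wendel's sign symmetry [18]. The final count over orders of magnitude is modelled on the crossover events of Vavasis and Ye [19]. Theorem 3.1 is an elementary dimension count, and a related count for one random restriction of a linear program appears in [15].

Section 2 collects the tools. Section 3 states the method and finds the critical sketch size. Section 4 proves the main theorem, Section 5 gives applications, and Section 6 lists what remains open.

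## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathcal R(\cdot)$ for the range, and $L=\log n$. A subscript $I$ restricts a vector to the entries in $I$, or a matrix to those columns. The letter $\xi$ denotes a standard normal variable, and $Q(t)=\mathbb P(\xi\ge t)$.

### 2.1 Bregman distance

Let $f:\mathbb R^n\to\mathbb R$ be strongly convex. Its conjugate $f^*$ is differentiable, and $z\in\partial f(x)$ if and only if $x=\nabla f^*(z)$. For such a pair,
$$D_f^z(x,x')=f(x')-f(x)-\langle z,x'-x\rangle .$$
Given a solution $\bar x$ of (1.1), put
$$h(z):=D_f^z(x,\bar x)=f^*(z)-\langle z,\bar x\rangle+f(\bar x).\tag{2.1}$$
The function $h$ is convex and nonnegative, with bounded level sets. Its gradient is $x-\bar x$, and it vanishes exactly when $x=\bar x$.

### 2.2 Gaussian sketches

A Gaussian matrix or vector has independent standard normal entries.

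**Lemma 2.1.** *Let $G$ be a $p\times q$ Gaussian matrix and let $t>0$.*

(a) [20] *$\mathbb P(\|G\|>\sqrt p+\sqrt q+t)\le e^{-t^2/2}$. If $p\le q$, then also $\mathbb P(\sigma_{\min}(G)<\sqrt q-\sqrt p-t)\le e^{-t^2/2}$.*

(b) [21, Proposition A.3] *If $p\ge2$ and $q=3p-1$, then $\mathbb P(\sigma_{\min}(G)\le t\sqrt p)\le(3t)^{2p}$.*

(c) [16] *Let $\Omega\subset\mathbb R^q$ be a set of unit vectors, with width $w(\Omega)=\mathbb E\sup_{v\in\Omega}\langle g,v\rangle$ for Gaussian $g$. Then*
$$\mathbb P\Big(\inf_{v\in\Omega}\|Gv\|\le\sqrt{p-1}-w(\Omega)-t\Big)\le e^{-t^2/2}.$$

For large $n$, $a\ge-1$ and $0<t\le1/L$, we also have
$$\mathbb P(|\xi-a|\le t)\le Ct\big(\sqrt L\,Q(a)+1/n\big),\qquad Q(a+t)\ge\tfrac12Q(a)-1/n.\tag{2.2}$$
Indeed, if $a\le2\sqrt L$, Mills' ratio bounds the density on $[a-t,a+t]$ by $C\sqrt L\,Q(a)$. Otherwise the density there is at most $1/n$. The second inequality follows from the first.

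## 3 The method

### 3.1 The SBP method

We use the dual form of (1.3) derived in [1].

> **Algorithm 1** SBP method
>
> 1. **Input:** $f$, $A$, $b$, $\tau$. Set $z^0=0$ and $x^0=\nabla f^*(0)$.
> 2. For $k=0,1,2,\ldots$, draw $S_k\in\mathbb R^{m\times\tau}$, put $G_k=S_k^\top A$, and compute
>    - $y^k\in\arg\min_{y\in\mathbb R^\tau} f^*(z^k+G_k^\top y)-\langle S_k^\top b,y\rangle$,
>    - $z^{k+1}=z^k+G_k^\top y^k$,
>    - $x^{k+1}=\nabla f^*(z^{k+1})$.

Thus $z^{k+1}$ minimizes $h$ over $z^k+\mathcal R(G_k^\top)$. In particular $D_k:=h(z^k)$ is nonincreasing, and $G_k(x^{k+1}-\bar x)=0$. We call step $k$ *terminal* if $x^{k+1}=\bar x$. All later steps are then terminal too.

### 3.2 The critical sketch size

In this subsection $\bar x$ minimizes $f$ subject to (1.1). The dual solution set and its codimension are
$$Y=\{w\in\mathbb R^m:A^\top w\in\partial f(\bar x)\},\qquad \tau_*=m-\dim Y.$$

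**Theorem 3.1.** *Let the $S_k$ be independent Gaussian matrices and let $x^0\ne\bar x$.*

(a) *If $\tau<\tau_*$, then almost surely $x^k\ne\bar x$ for all $k$.*

(b) *If $\tau>\tau_*$, there is $p>0$ such that $\mathbb P(x^k\ne\bar x)\le(1-p)^k$ for all $k$.*

*Proof.* Write $z^k=A^\top w^k$. Step $k$ is terminal exactly when $w^k+\mathcal R(S_k)$ meets $Y$. Fix $\bar w$ in the relative interior of $Y$. Let $E$ be the orthogonal complement of the direction space of $Y$, so $\dim E=\tau_*$, and let $P$ be the orthogonal projection onto $E$. The point $w+Sy$ lies in the affine hull of $Y$ exactly when
$$PSy=P(\bar w-w).\tag{3.1}$$

If $\tau<\tau_*$, then $PS$ is almost surely injective, and its range almost surely misses any given nonzero vector. So (3.1) can only hold with $y=0$, and $Y$ is not reached from $w\notin Y$.

If $\tau>\tau_*$, then for any $w$ we can choose $S$ whose columns include $\bar w-w$ and a basis of $E$. Since $PS$ maps onto $E$, for all pairs near $(w,S)$ equation (3.1) yields a point near $\bar w$, hence a point of $Y$. So the probability of a terminal step is locally bounded away from zero. It depends only on $A^\top w$, which stays in a compact set. This proves (b). ∎

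The constant $p$ depends on all the data, and this argument gives no useful bound on it.

## 4 Convergence analysis

From now on $f$ is given by (1.2) and $b=A\bar x$, where $\bar x$ is a fixed vector with support $T$ of size $s\ge1$. We assume that the matrices $G_k$ are independent and Gaussian. This is the case $A=I$ of Theorem 3.1, for which $\tau_*=s$. Section 5 describes underdetermined systems with the same iterates. Define
$$\nu=\#\{\lfloor\log_2|\bar x_j|\rfloor:j\in T\}\le s.$$

**Theorem 4.1.** *For every $\delta\in(0,1]$ there is a constant $C$ with the following property. Let $n\ge3$ and suppose that*
$$\max\{(1+\delta)s,\ \log^Cn\}\le\tau\le n/4,\qquad\lambda\ge\tau^5\|\bar x\|_1.$$
*Then, with probability at least $1-1/n$, Algorithm 1 satisfies $x^k=\bar x$ for all $k\ge\nu\log^Cn$.*

### 4.1 Constants and basic facts

Below, $c$ and $C$ are positive constants that depend only on $\delta$ and may change from line to line. One further constant $C_0$ is chosen after all of them. We assume $\tau\ge L^{10C_0}$ and study the first
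$$N=\nu\lceil L^{C_0}\rceil\le2\tau^{1.1}$$
steps. Since $\tau\le n/4$, a large $C_0$ forces $n$ to be large. It also makes every factor $L^C$ below at most $\tau^{0.1}$.

After rescaling, $\lambda=1$ and $\|\bar x\|_1\le\tau^{-5}$. Then $x=\nabla f^*(z)$ is the soft thresholding of $z$, and $u=z-x$ is the projection of $z$ onto $[-1,1]^n$. We have $h(z)=\sum_jh_j(z_j)$ with
$$h_j(z_j)=\tfrac12(x_j-\bar x_j)^2+|\bar x_j|\,|\operatorname{sign}\bar x_j-u_j|.\tag{4.1}$$
For $j\notin T$ this equals $\frac12(|z_j|-1)_+^2$. Put $v^k=x^k-\bar x$ and $\epsilon=\tau^{-2}$. From $\frac12\|v^k\|^2\le D_k\le D_0\le2\tau^{-5}$ we get, for all $k$,
$$\|v^k\|\le\epsilon,\qquad\|x^k\|\le\epsilon,\qquad\|z^k\|_\infty\le1+\epsilon.\tag{4.2}$$

**Definition 4.1.** Let $\mathcal W(z,\rho)=\{j:|z_j|\ge1-\rho\}$. The point $z$ is *$\rho$-open* if $|\mathcal W(z,\rho)|\le K:=(1+\delta/4)\tau$.

Since $s\le(1-\delta/2)\tau$, we have $(K+s)/2\le(1-\delta/8)\tau$.

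When discussing one step, we condition on the past, drop the index $k$, and mark the next iterate by $+$. The columns of $G$ are $g_j$, and
$$\sigma=\|y\|,\qquad d=z^+-z=G^\top y,\qquad B=\operatorname{supp}(x^+)\setminus T.$$
"With high probability" (w.h.p.) means with conditional probability at least $1-n^{-10}$.

Almost surely, any $\tau$ columns of $G$ are independent, and $G\bar x\notin\mathcal R(G_I)$ whenever $|I|<\tau$ and $T\not\subset I$. As $Gx^+=G\bar x$, a nonterminal step therefore satisfies
$$|B|\ge\tau+1-s\ge\lceil\delta\tau/2\rceil,\qquad|\operatorname{supp}(x^+)|\ge\tau.\tag{4.3}$$
This gives a uniqueness principle.

**(U)** In a nonterminal step, replace some $h_j$ by differentiable convex functions with the same derivative at $z_j^+$. Suppose they coincide with $h_j$ near $z_j^+$ whenever $x_j^+\ne0$. Then $y$ is the unique minimizer of the modified subproblem.

Indeed, $y$ is still stationary, and by (4.3) the modified objective is strongly convex near $y$.

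### 4.2 Estimates for one step

**Lemma 4.1.** *Condition on the step being nonterminal, on $B$, and on the columns indexed by $T\cup B$. Then $y$ is determined. The variables $z_j^+$, $j\notin T\cup B$, are independent, and each is distributed as $z_j+\sigma\xi$ conditioned to lie in $[-1,1]$.*

*Proof.* Fix $B_0\subset T^c$ and drop all terms $h_j$ with $j\notin T\cup B_0$. Let $E_0$ be the event that this reduced step is nonterminal and produces nonzero entries throughout $B_0$. It depends only on the retained columns. On $E_0$ the reduced minimizer $y_0$ is unique, as in (U). The dropped terms are nonnegative and vanish on $[-1,1]$. Together with (U), this gives
$$\{\text{nonterminal},\,B=B_0\}=E_0\cap\{|z_j+\langle g_j,y_0\rangle|\le1\text{ for all }j\notin T\cup B_0\},$$
with $y=y_0$ on this event. The dropped columns are independent of $y_0$. ∎

Next we show that a step from an open point is long and makes progress.

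**Lemma 4.2.** *Let $z$ be $\rho$-open, with $0<\rho\le1/2$. W.h.p., the step is terminal or satisfies both of the following.*

(a) *$\sigma\ge c\rho/L$.*

(b) *For every $z'$ with $\|z'-z\|\le\rho/2$,*
$$h(z^+)+\big(c\rho\sqrt{\tau/L}-\|z'-z\|\big)\|v^+\|\le h(z').$$

*Proof.* Let $J=\mathcal W(z,\rho)$ and $q=\lceil\tau/L^2\rceil$. Call $j$ *new* if $x_j^+\ne0$ and $\operatorname{sign}(x_j^+)z_j<1-\rho$. Let $I$ consist of $q$ new indices, or of all of them if there are fewer. Write $x^+=x'+x''$, where $x''$ keeps the new entries outside $I$. We claim that w.h.p.
$$\|x''\|_1\ge\beta\|v^+\|,\qquad\beta:=c\sqrt{\tau/L}.\tag{4.4}$$

For a fixed $I$, put $F=(J\cap T)\cup I$ and $J'=J\setminus F$. Let $\Omega_I$ be the set of unit vectors $v=p'+p''-a\bar x$, with $a\in\mathbb R$, such that

- $p'$ and $p''$ have disjoint supports, and $\|p''\|_1\le\beta$;
- $p'$ is supported in $F\cup J'$, and $p'_jz_j\ge0$ for $j\in J'$.

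If (4.4) fails, then $v^+/\|v^+\|\in\Omega_I\cap\ker G$.

For $v\in\Omega_I$ we have $\|v_F\|^2+\|p'_{J'}\|^2\le1$. Since $p'$ vanishes on $T\setminus F$, we also have $|a|\,\|\bar x_{F^c}\|\le1+\beta$. Decompose
$$\langle g,v\rangle=\langle g_F,v_F\rangle+\langle g_{J'},p'_{J'}\rangle+\langle g_{F^c},p''_{F^c}\rangle-a\langle g_{F^c},\bar x_{F^c}\rangle .$$
The first two terms sum to at most $\big(\|g_F\|^2+\sum_{j\in J'}(g_j\operatorname{sign}z_j)_+^2\big)^{1/2}$, and the third is at most $\beta\|g\|_\infty$. Hence
$$w(\Omega_I)\le\sqrt{(K+s)/2+q}+\beta\sqrt{2\log(2n)}+1+\beta\le(1-\delta/20)\sqrt\tau,$$
if the constant in $\beta$ is small. By Lemma 2.1(c), $\ker G$ meets $\Omega_I$ with probability at most $e^{-c\tau}$. There are at most $(n+1)^q\le e^{C\tau/L}$ sets $I$, so (4.4) follows.

If $v^+\ne0$, then $x''\ne0$, so $|I|=q$. Every new index has $|d_j|>\rho$. By Lemma 2.1(a) and a union bound, w.h.p. $\|G_I\|\le C\sqrt\tau$ for all $I$ of size $q$. Thus $q\rho^2\le C\tau\sigma^2$, which gives (a).

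For (b), use the identity
$$h(z')-h(z^+)-\langle v^+,z'-z^+\rangle=f^*(z')+f(x^+)-\langle z',x^+\rangle.$$
The right side is a sum of nonnegative coordinate terms. A new index contributes at least $|x_j^+|-z_j'x_j^+\ge\rho|x_j^+|/2$. Moreover $\langle v^+,d\rangle=\langle Gv^+,y\rangle=0$, so $\langle v^+,z'-z^+\rangle=\langle v^+,z'-z\rangle$. Now apply (4.4) and the Cauchy–Schwarz inequality. ∎

Conversely, a long step ends at an open point. Let $q_j(\sigma)=\mathbb P(|z_j+\sigma\xi|>1)$, where the probability is over $\xi$ only.

**Lemma 4.3.** *There is $\eta=L^{-C}$ such that, w.h.p., $\sigma\le16$ and, if $\sigma\ge1/\tau$, then*

(a) *$\sum_jq_j(\sigma)\le C\tau L$;*

(b) *$z^+$ is $\eta\sigma$-open.*

*Proof.* By Lemma 2.1(a), w.h.p. the singular values of $G$ lie in $[\sqrt n/4,3\sqrt n]$, and $\|G_I\|\le C\sqrt{\tau L}$ for all $|I|\le2\tau$. Since $\|d\|\le4\sqrt n$, we get $\sigma\le16$.

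(a) Choose a net of $e^{C\tau L}$ points such that every $y$ with $\|y\|\le16$ has a net point $y'$ with $\|y'-y\|\le n^{-4}$ and $\|y'\|\ge\|y\|$. For the actual step, $\|z+G^\top y'\|_\infty\le1+2\epsilon$. For a fixed net point, this event has probability at most $e^{-\Sigma(y')}$, where
$$\Sigma(y')=\sum_j\mathbb P\big(|z_j+\|y'\|\xi|>1+2\epsilon\big).$$
A union bound shows that w.h.p. the net point of the actual step has $\Sigma(y')\le C\tau L$. By (2.2) with $t=2/\tau$, we have $\Sigma(y')\ge\frac12\sum_jq_j(\sigma)-2$.

(b) For each power of two $\mu\in[1/\tau,16]$, consider the vectors whose norm lies in $[\mu/2,\mu]$ and satisfies the bound in (a). Take an $(\eta\mu/L)$-net inside this set, of size at most $(3L/\eta)^\tau$.

For a fixed net point $y'$, the coordinates of $z+G^\top y'$ are independent. By (2.2), the expected number within $2\eta\mu$ of $\{\pm1\}$ is at most $C\eta\tau L^{3/2}$. So the probability that some net point has at least $(1+\delta/8)\tau$ such coordinates is at most
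$$(3L/\eta)^\tau\,(C\eta L^{3/2})^{(1+\delta/8)\tau}.$$
This is at most $e^{-\tau}$ if $\eta=L^{-C}$ with $C$ large. Exclude this event for every $\mu$.

Suppose now that $z^+$ is not $\eta\sigma$-open, and pick $\lfloor K\rfloor+1$ indices in $\mathcal W(z^+,\eta\sigma)$. By (4.2), these coordinates lie within $\eta\mu$ of $\{\pm1\}$. Replacing $y$ by its net point changes them by a vector of norm at most $C\eta\mu\sqrt{\tau/L}$. At most $C\tau/L$ of them therefore move by more than $\eta\mu$. At least $(1+\delta/8)\tau$ remain within $2\eta\mu$ of $\{\pm1\}$, a contradiction. ∎

Lemmas 4.2 and 4.3 still allow $\sigma$ to shrink by a factor $L^C$ in every step. The next two lemmas are used to prevent these losses from accumulating.

Fix $J\subset T^c$ with $|J|\le3\tau$, and signs $\theta\in\{\pm1\}^J$. Let $\Gamma$ have columns $\gamma_j=-\theta_jg_j$ for $j\in J$. Then $\Gamma^\top y$ lists the displacements away from the facets $\theta_jz_j=1$.

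**Lemma 4.4.** *Let $p\in\mathbb R^J$ be a fixed nonnegative unit vector, and put $\Gamma^\perp=\Gamma(I-pp^\top)$. Let $E$ be the event that the step is nonterminal and $\theta_jz_j^+\ge-1$ for all $j\in J$. Then, for $t\ge0$,*
$$\mathbb P\big(E,\ \langle p,\Gamma^\top y\rangle<-t\sigma\ \big|\ \Gamma^\perp\big)\le Q(t).$$
*Consequently, w.h.p. a nonterminal step satisfies*
$$|d_j|\le\max\{C\sqrt L\,\sigma,\epsilon\}\qquad\text{for all }j\notin T.\tag{4.5}$$

*Proof.* Condition on $\Gamma^\perp$ and on the columns outside $J$. The vector $g=\Gamma p$ remains Gaussian. Define
$$H(y,a)=\sum_{j\notin J}h_j(z_j+\langle g_j,y\rangle)+\tfrac12\sum_{j\in J}\big(\theta_jz_j-1-p_ja-((\Gamma^\perp)^\top y)_j\big)_+^2 .$$
This function is nonincreasing in $a$. On $E$, principle (U) shows that the actual step is the unique minimizer of $y\mapsto H(y,\langle g,y\rangle)$.

Let $y_t$ minimize $y\mapsto H(y,-t\|y\|)$. It exists because at least $\tau$ columns lie outside $J$, which makes this function coercive. It does not depend on $g$. Suppose that $E$ holds, $\langle g,y\rangle<-t\|y\|$ and $\langle g,y_t\rangle\ge-t\|y_t\|$. Then
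$$H(y_t,\langle g,y_t\rangle)\le H(y_t,-t\|y_t\|)\le H(y,-t\|y\|)\le H(y,\langle g,y\rangle).$$
Uniqueness gives $y_t=y$, a contradiction. So the event in question implies $\langle g,y_t\rangle<-t\|y_t\|$, which has probability at most $Q(t)$.

Apply this to every singleton and both signs, with $t=C\sqrt L$. It gives $\theta_jd_j\le C\sqrt L\,\sigma$ whenever $\theta_jz_j^+\ge-1$. In the other case $\theta_jd_j\le\epsilon$ by (4.2). This proves (4.5). ∎

Call a step *$(J,\theta)$-regular* if it is nonterminal, $1/\tau\le\sigma\le1$, and $\theta_jz_j^+\ge0$ for all $j\in J$.

**Lemma 4.5.** *There is $\kappa=\kappa(\delta)\in(0,1/9]$ such that, if $|J|=\lceil\delta\tau/2\rceil$, then*
$$\mathbb P\big(\text{the step is }(J,\theta)\text{-regular and }\|d_J\|^2<2\kappa\tau\sigma^2\big)\le e^{-c\tau}.$$

*Proof.* We first show that $B$ rarely contains almost all of $J$. If $\sigma\ge1/\tau$, then $\langle a,y\rangle\ge2\epsilon$ for one of the $2\tau$ vectors $a=\pm2\tau^{-1/2}e_l$, where the $e_l$ are the coordinate vectors. Fix such an $a$ and a set $J'\subset J$. Let $E'$ be the event that some minimizer has $\langle a,y\rangle\ge2\epsilon$ and $\theta_jx_j^+>0$ for all $j\in J'$. By (4.2), this minimizer has $\langle\gamma_j,y\rangle\le\epsilon$ for $j\in J'$.

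Consider the $2^{|J'|}$ matrices obtained from $G$ by reflections $\gamma_j\mapsto\tilde\gamma_j=2a-\gamma_j$ with $j\in J'$. We claim that at most one lies in $E'$. Suppose two do, with minimizers $y$ and $\tilde y$, and that they differ by reflections on a nonempty set $R$. Let $\phi$ be their common sum of terms with $j\notin R$. Stationarity gives
$$\nabla\phi(y)=\sum_{j\in R}|x_j^+|\gamma_j,\qquad\nabla\phi(\tilde y)=\sum_{j\in R}|\tilde x_j^+|\tilde\gamma_j .$$
For $j\in R$,
$$\langle\gamma_j,y-\tilde y\rangle=\langle\gamma_j,y\rangle+\langle\tilde\gamma_j,\tilde y\rangle-2\langle a,\tilde y\rangle\le-2\epsilon,$$
and likewise $\langle\tilde\gamma_j,\tilde y-y\rangle\le-2\epsilon$. Hence $\langle\nabla\phi(y)-\nabla\phi(\tilde y),y-\tilde y\rangle<0$, contradicting convexity.

So $E'$ would have probability at most $2^{-|J'|}$ if the $\gamma_j$, $j\in J'$, had mean $a$. The likelihood ratio between the two laws has second moment $\exp(|J'|\,\|a\|^2)\le e^4$. By Cauchy–Schwarz, $\mathbb P(E')\le e^22^{-|J'|/2}$. There are at most $2^{0.1|J|}$ sets $J'$ of size at least $0.99|J|$. Thus, except with probability $e^{-c\tau}$, a regular step has $|J\setminus B|\ge0.01|J|$.

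If also $\|d_J\|^2<2\kappa\tau\sigma^2$, then at least $0.005|J|$ indices of $J\setminus B$ satisfy $|d_j|/\sigma\le\sqrt{800\kappa/\delta}$. By Lemma 4.1, the ratios $d_j/\sigma$ for $j\in J\setminus B$ are conditionally independent. Their densities are bounded by an absolute constant, because $1/\tau\le\sigma\le1$ and $|z_j|\le1+\epsilon$. This event therefore has probability at most $2^{|J|}(C\sqrt\kappa)^{0.005|J|}$, which is at most $e^{-c\tau}$ for small $\kappa$. ∎

### 4.3 The number of coordinates near the facets

Write $\mathcal W_k(\rho)=\mathcal W(z^k,\rho)\setminus T$ and $r=L^{-2}N^{-1/2}$. Call a time $k\le N$ *live* if every step $i<k$ is nonterminal and has $\sigma_i\ge1/\tau$.

**Lemma 4.6.** *With probability at least $1-n^{-5}$, we have $|\mathcal W_k(r)|\le C\tau L^2$ at every live time $k$.*

*Proof.* All indices $j$ in this proof lie outside $T$.

*Step 1: coupling with free Gaussian steps.* For a nonterminal step $i$, define auxiliary variables $\xi_{ij}$ as follows.

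- If $j\in B_i$, draw an independent standard normal variable.
- If $j\notin B_i$, set $\xi_{ij}=d_j^i/\sigma_i$ with probability $1-q_j(\sigma_i)$. Otherwise draw it from the normal law conditioned on $|z_j^i+\sigma_i\xi|>1$.

By Lemma 4.1, the $\xi_{ij}$ are independent and standard normal given the past, $B_i$ and $\sigma_i$. Put $\tilde z_j^{i+1}=z_j^i+\sigma_i\xi_{ij}$. Call $j$ *touched* at step $i$ if $j\in B_i$ or $|\tilde z_j^{i+1}|>1$. Untouched indices have $z_j^{i+1}=\tilde z_j^{i+1}$.

Lemma 4.3, Chernoff's bound, (4.5) and the Gaussian tail bound give the following w.h.p. when $\sigma_i\ge1/\tau$. At most $C\tau L$ indices are touched. For each of them, $\tilde z_j^{i+1}$ is within $C\sqrt L\,\sigma_i$ of both $z_j^{i+1}$ and $\{\pm1\}$.

Let $V_k=\sum_{i<k}\sigma_i^2$. For a multiple $V$ of $r^2$ with $V\le257N$, put $t_k=V-V_k$. Suppose that positive functions $\chi_t$ satisfy $\mathbb E\chi_t(p+\sigma\xi)=\chi_{t+\sigma^2}(p)$, and that the points $p_j^i$ are determined before step $i$. Then
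$$\prod_{i<k}\prod_j\frac{\chi_{t_{i+1}}(p_j^i+\sigma_i\xi_{ij})}{\chi_{t_i}(p_j^i)}\tag{4.6}$$
is a martingale of mean one, where we include only the steps for which $i+1$ is live and $t_{i+1}\ge r^2$. There are at most $n^5$ values of $V$. By the maximal inequality, we may assume that (4.6) never exceeds $n^{20}$, for every $V$ and for both choices of $\chi$ below. When considering a time $k$, we choose $V$ with $t_k\in[r^2,2r^2]$.

*Step 2: a bound on $V_k$.* Put $U=\tau L^3\sqrt N$, and assume in this step that $U\le n/10$. Define $a$ by $nQ(a)=U$, and let $V_*=(1+2/L)^2/a^2$. Then $1.28\le a\le\sqrt{2L}$ and $V_*\le2/3$. We claim that $V_k\le V_*$ at every live time.

Otherwise, take the first live $k$ with $V_k>V_*$. Then $V_k\le257$. The free walks $p_j^k=\sum_{i<k}\sigma_i\xi_{ij}$ satisfy, by Step 1,
$$\sum_j|p_j^k-z_j^k|\le C\tau L^{3/2}\sum_{i<k}\sigma_i\le C\tau L^{3/2}\sqrt N .$$
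So the number $n_0$ of indices with $p_j^k\ge1+1/L$ is at most $CU/\sqrt L$.

Apply (4.6) to these walks with $\chi_t(p)=1-\frac12\mathbb P(p+\sqrt t\,\xi\ge1+2/L)$. The product telescopes. Since $\chi_{t_k}(p)\ge e^{-1/n}$ for $p<1+1/L$, we obtain
$$e^{-n_0-1}\le\prod_j\chi_{t_k}(p_j^k)\le n^{20}\chi_V(0)^{n-s}\le n^{20}e^{-U/4}.$$
Thus $n_0\ge U/8$, a contradiction.

*Step 3: counting with the heat kernel.* Define
$$\psi_t(z)=\frac r{\sqrt t}\sum_{l\text{ odd}}e^{-(z-l)^2/(2t)}=r\sqrt{\frac\pi2}\sum_{l\in\mathbb Z}e^{-\pi^2l^2t/2}\cos\big(\pi l(z-1)\big),$$
where the equality is Poisson summation. The second series shows that $\psi_t$ is maximal at $\pm1$ and that
$$\psi_t(1)-\psi_t(z)\le\frac{Cr}{\sqrt t}\min\Big\{1,\frac{(|z|-1)^2}t\Big\}.$$

Apply (4.6) with $\chi_t=1+\psi_t$ and $p_j^i=z_j^i$. Replacing $\tilde z^{i+1}$ by $z^{i+1}$ affects only the touched indices. It increases $\sum_j\log\chi_{t_{i+1}}$ by at most
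$$C\tau L^2\frac r{\sqrt{t_{i+1}}}\min\Big\{1,\frac{\sigma_i^2}{t_{i+1}}\Big\}\le C\tau L^2\Big(\frac r{\sqrt{t_{i+1}}}-\frac r{\sqrt{t_i}}\Big).$$
These errors telescope, so
$$\sum_j\log\big(1+\psi_{t_k}(z_j^k)\big)\le n\psi_V(0)+C\tau L^2.$$
Each index of $\mathcal W_k(r)$ contributes at least a positive constant to the left side.

It remains to show that $n\psi_V(0)\le CrLU=C\tau L^2$. If $U>n/10$, this follows from $\psi_V(0)\le Cr$, which holds for all $V$. Otherwise $V\le V_*+2r^2\le1$ by Step 2, and $(V_*+2r^2)^{-1}\ge a^2-C$. Since $t^{-1/2}e^{-1/(2t)}$ increases on $(0,1]$, Mills' ratio gives
$$\psi_V(0)\le Cra\,e^{-a^2/2}\le Cra^2Q(a)\le CrLU/n.\qquad∎$$

### 4.4 A lower bound on the step length

**Lemma 4.7.** *There is $\sigma_*\ge L^{-C}N^{-1/2}$ such that, with probability at least $1-n^{-4}$, every nonterminal step $k<N$ has $\sigma_k\ge\sigma_*$.*

*Proof.* We exclude the failure events of Lemmas 4.2–4.4 and 4.6. The point $z^0=0$ is $\frac12$-open. Lemmas 4.2(a) and 4.3(b) therefore give $\Lambda=L^C\ge L$ such that nonterminal steps satisfy
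$$\sigma_0\ge1/\Lambda,\qquad\sigma_{i+1}\ge\sigma_i/\Lambda\quad\text{whenever }\sigma_i\ge1/\tau.\tag{4.7}$$
With a constant $t=t(\delta)$ fixed in Step 2, set
$$M_1=\Lambda^{4t+2},\qquad M_2=\Lambda^{t+7}M_1^2,\qquad\sigma_*=\frac r{2\Lambda^3M_2},\qquad r'=\Lambda^3M_1\sigma_* .$$
Our conventions give $\eta\sigma_*\ge1/\tau$ and $M_2+1\le\tau$.

*Step 1: a recursion for a fixed set.* Fix $(J,\theta)$. The vector $w^i=(1+2\epsilon-\theta_jz_j^i)_{j\in J}$ is positive, and $w^{i+1}=w^i+\Gamma_i^\top y^i$. Let $X_i=\|w^i\|$. For a $(J,\theta)$-regular step, define
$$\alpha_i=\frac{\big(-\langle w^i,\Gamma_i^\top y^i\rangle\big)_+}{X_i\sigma_i},\qquad\omega_i^2=\frac{\|d_J^i\|^2}{\sigma_i^2}-\alpha_i^2,\qquad R_i=\max\Big\{1,\frac{\kappa\tau}{\omega_i^2}\Big\}.$$
For other steps set $\alpha_i=0$ and $R_i=1$. Put
$$Z_i=R_i\exp\Big(\frac{2\alpha_i^2}{\kappa\tau}\Big),\qquad\zeta_i=\mathbf 1\{R_i>1\}+\frac{2\alpha_i^2}{\kappa\tau}.$$
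In a regular step,
$$X_{i+1}^2\ge(X_i-\alpha_i\sigma_i)^2+\omega_i^2\sigma_i^2\ge\frac{X_i^2}{1+2\alpha_i^2/\omega_i^2}+\frac{\omega_i^2\sigma_i^2}2\ge\frac{X_i^2+\frac\kappa2\tau\sigma_i^2}{Z_i}.\tag{4.8}$$
The middle inequality comes from minimizing $(X_i-\alpha_i\sigma)^2+\omega_i^2\sigma^2/2$ over $\sigma$.

*Step 2: the accumulated losses are small.* Lemma 4.4 with $p=w^i/X_i$ gives $\mathbb E[e^{\alpha_i^2/4}\mid\text{past},\Gamma_i^\perp]\le\sqrt2$.

First let $|J|=3\tau$. We have $\omega_i\ge\sigma_{\min}(\Gamma_i^\perp)$, and $\Gamma_i^\perp$ has the singular values of a $\tau\times(3\tau-1)$ Gaussian matrix. By Lemma 2.1(b), $R_i$ is bounded by a function of $\Gamma_i^\perp$ that exceeds $x\ge1$ with probability at most $x^{-\tau}$. Hence $\mathbb E[Z_i^{\kappa\tau/8}\mid\text{past}]\le2$. Over any $\tau$ consecutive steps,
$$\mathbb P\Big(\prod_iZ_i>\Lambda^t\Big)\le2^\tau\Lambda^{-t\kappa\tau/8}.$$

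Next let $|J|=\lceil\delta\tau/2\rceil$. If $R_i>1$, then $\|d_J^i\|^2<2\kappa\tau\sigma_i^2$ or $\alpha_i^2>\kappa\tau$. By Lemmas 4.4 and 4.5, this has probability at most $e^{-c\tau}$. Cauchy–Schwarz gives $\mathbb E[e^{c'\tau\zeta_i}\mid\text{past}]\le2$ for some $c'=c'(\delta)>0$. Over any $\tau$ consecutive steps,
$$\mathbb P\Big(\sum_i\zeta_i>t\Big)\le2^\tau e^{-c't\tau}.$$

Now condition on the past at a time $k_0<N$, and take a union bound over the sets $J$ described below, with signs $\theta=\operatorname{sign}z_J^{k_0}$. There are at most $(CL^2)^{3\tau}$ sets in the first case and $2^{3\tau}$ in the second. For a large constant $t$, the following therefore hold w.h.p. for the steps $k_0\le i<k_0+\tau$.

- **(A)** If $|\mathcal W_{k_0}(r)|\le C\tau L^2$, then $\prod_iZ_i\le\Lambda^t$ for all $J\subset\mathcal W_{k_0}(r)$ of size $3\tau$.
- **(B)** If $|\mathcal W_{k_0}(r')|<3\tau$, then $\sum_i\zeta_i\le t$ for all $J\subset\mathcal W_{k_0}(r')$ of size $\lceil\delta\tau/2\rceil$.

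We assume both for every $k_0<N$. The rest of the proof is deterministic.

*Step 3: looking back from a short step.* Suppose that $k<N$ is the first nonterminal step with $\sigma_k<\sigma_*$. For $M\in\{M_1,M_2\}$, let $k(M)$ be the largest index such that $\sum_{i=k(M)}^{k-1}\sigma_i^2\ge M\sigma_*^2$. It exists because $\sigma_0\ge1/\Lambda$. Maximality and (4.7) give
$$k-k(M)\le M+1\le\tau,\qquad\sum_{i=k(M)}^{k-1}\sigma_i^2\le2\Lambda^2M\sigma_*^2.\tag{4.9}$$
For $i<k$ we have $\sigma_i\le\sigma_i^2/\sigma_*$. Together with (4.5), this yields
$$\sum_{i=k(M)}^{k}|d_j^i|\le C\sqrt L\,(2\Lambda^2M+1)\sigma_*\le\Lambda^3M\sigma_*\qquad(j\notin T).\tag{4.10}$$
Write $k_1=k(M_1)$ and $k_2=k(M_2)$.

We claim that $|\mathcal W_{k_1}(r')|<3\tau$. Otherwise take $J\subset\mathcal W_{k_1}(r')$ of size $3\tau$. By (4.10), these coordinates stay within $r$ of the same facets from time $k_2$ to time $k_1$. So $J\subset\mathcal W_{k_2}(r)$, and the steps in between are regular. By (4.9), their squared lengths sum to at least $M_2\sigma_*^2/2$. Lemma 4.6, (A) and (4.8) give
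$$X_{k_1}^2\ge\tfrac\kappa4\tau\Lambda^{-t}M_2\sigma_*^2=\tfrac\kappa4\Lambda\tau r'^2 .$$
This contradicts $X_{k_1}^2\le3\tau(r'+2\epsilon)^2\le12\tau r'^2$, which proves the claim.

By (4.3), we may now choose $J\subset B_k$ of size $\lceil\delta\tau/2\rceil$. By (4.10), $J\subset\mathcal W_{k_1}(r')$ and the steps $k_1\le i<k$ are regular. So (B) applies. Put $\Phi_i=X_i^2+\frac\kappa4\tau\sigma_i^2$. For these steps,
$$\Phi_{i+1}\ge\Lambda^{-4\zeta_i}\big(\Phi_i+\tfrac\kappa4\tau\sigma_i^2\big).\tag{4.11}$$
If $R_i=1$, this follows from (4.8). If $R_i>1$, then $\zeta_i\ge1$, and (4.5) gives $X_i\le X_{i+1}+C\sqrt{\tau L}\,\sigma_i$. With (4.7), we get
$$X_i^2+\tfrac\kappa2\tau\sigma_i^2\le2X_{i+1}^2+C\tau L\Lambda^2\sigma_{i+1}^2\le\Lambda^4\Phi_{i+1},$$
so (4.11) holds again.

Iterating (4.11) gives $\Phi_k\ge\frac\kappa4\Lambda^{-4t}M_1\tau\sigma_*^2=\frac\kappa4\Lambda^2\tau\sigma_*^2$. But every coordinate of $J$ lies beyond its facet after the short step $k$. So (4.5) gives $\Phi_k\le C\tau L\sigma_*^2$. This is a contradiction for large $n$. ∎

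### 4.5 Proof of Theorem 4.1

We exclude the failure events above, whose total probability is less than $1/n$. Suppose that none of the first $N$ steps is terminal. By Lemmas 4.3 and 4.7, every $z^k$ with $k<N$ is $\rho$-open, where $\rho=\eta\sigma_*\ge1/\tau$. Put
$$\ell=c\rho\sqrt{\tau/L}\ge L^{-C}\sqrt{\tau/N},$$
with the constant $c$ of Lemma 4.2(b). Since $3\epsilon\le\rho/2\le\ell$, that lemma gives
$$D_{k+1}+\ell\|v^{k+1}\|\le D_k,\qquad D_{k+1}\le\min_{\|z'-z^k\|\le3\epsilon}h(z').\tag{4.12}$$

Split $T$ into $\nu$ groups $T_1,\ldots,T_\nu$, with $a_i\le|\bar x_j|<2a_i$ for $j\in T_i$. At time $k$, call group $i$ *large* if $a_i>\tau^2D_k$, *small* if $a_i<D_k/\tau^2$, and *critical* otherwise. Let $s_k$ be the total size of the critical groups. By (4.1),
$$\sum_{j\text{ in large groups}}|\operatorname{sign}\bar x_j-u_j^k|\le\epsilon.\tag{4.13}$$
We count the times $1\le k<N$ in two classes.

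*Times with $s_k=0$.* Put $z'_j=\bar x_j+\operatorname{sign}\bar x_j$ on the large groups and $z'_j=u_j^k$ elsewhere. By (4.2) and (4.13), $\|z'-z^k\|\le3\epsilon$. Hence
$$0<D_{k+1}\le h(z')\le3\sum_{j\text{ in small groups}}|\bar x_j|.$$
So a small group exists. If $i$ is the one with the largest $a_i$, then $D_{k+1}\le6sa_i\le\tau^2a_i$. That group is never small again. There are therefore at most $\nu$ such times.

*Times with $s_k\ge1$.* If $j\in T$ and $u_j^k\ne\operatorname{sign}\bar x_j$, then $x_j^k\bar x_j\le0$, and so $|\bar x_j|\le|v_j^k|$. Summing (4.1) separately over the large, critical and small groups gives
$$D_k\le\tfrac12\|v^k\|^2+\epsilon\|v^k\|+2\sqrt{s_k}\,\|v^k\|+4sD_k/\tau^2 .$$
Thus $D_k\le5\sqrt{s_k}\,\|v^k\|$. By (4.12),
$$\Delta_k:=\min\{1,\log(D_{k-1}/D_k)\}\ge c\min\{1,\ell/\sqrt{s_k}\},$$
and consequently
$$1\le C\Delta_k\sum_{i\text{ critical at time }k}\big(1+\sqrt{|T_i|}/\ell\big).$$
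A group is critical only while $\log D_k$ lies in an interval of length $4\log\tau$. The sum of $\Delta_k$ over those times is at most $1+4\log\tau$. Since $\sum_i\sqrt{|T_i|}\le\sqrt{\nu s}$, there are at most $CL(\nu+\sqrt{\nu s}/\ell)$ times in this class.

Adding the two counts and using $s\le\tau$, we obtain
$$N\le L^C\big(\nu+\sqrt{\nu N}\big).$$
Hence $N\le\nu L^{C'}$, where $C'$ does not depend on $C_0$. Choosing $C_0>C'$ gives a contradiction. So $x^N=\bar x$, and the theorem holds with $C=10C_0$. ∎

## 5 Applications

### 5.1 Block sparse Kaczmarz method

Let $A$ be an $m\times n$ Gaussian matrix, and let the sketches select consecutive disjoint blocks of $\tau$ rows. This is the online compressed sensing model of [4], with exact block projections. The blocks are independent and Gaussian, so Theorem 4.1 applies.

**Corollary 5.1.** *Under the conditions of Theorem 4.1, suppose that $m\ge\tau\lceil\nu\log^Cn\rceil$. Then one pass of the exact block sparse Kaczmarz method returns $\bar x$ with probability at least $1-1/n$.*

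If the nonzero entries of $\bar x$ are within a factor $n^{O(1)}$ of one another, then $\nu=O(\log n)$. A polylogarithmic number of blocks and $s\log^{O(1)}n$ rows then suffice, so the system may be highly underdetermined. Only $z^k$ is kept between blocks. Termination can be detected, because almost surely $x^k$ satisfies a fresh equation only if $x^k=\bar x$. With blocks of fewer than $s$ rows, the pass almost surely never reaches $\bar x$, by Theorem 3.1(a).

### 5.2 Other generating functions

Suppose that $\mathcal R(A^\top)$ meets the relative interior of $\partial f(\bar x)$. Let $\mathcal U$ be the orthogonal complement of the direction space of $\partial f(\bar x)$. The direction space of $Y$ is then $(A\,\mathcal U)^\perp$, so $\tau_*=\dim A\,\mathcal U$. Table 1 lists three cases. The last concerns matrix equations, the extension proposed in [1].

| Generating function | Solution | Critical sketch size $\tau_*$ |
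|---|---|---|
| $\frac12\lVert x\rVert^2$ | least norm | $\operatorname{rank}A$ |
| $\lambda\lVert x\rVert_1+\frac12\lVert x\rVert^2$ | support $T$ of size $s$ | $\operatorname{rank}A_T\le s$ |
| $\lambda\lVert X\rVert_*+\frac12\lVert X\rVert_F^2$ | $n_1\times n_2$ of rank $r$ | at most $r(n_1+n_2-r)$ |

*Table 1. With Gaussian sketches, SBP terminates almost surely above $\tau_*$ and almost surely does not terminate below it.*

## 6 Conclusion

The SBP method has a critical sketch size, determined by the structure of the solution, above which it terminates exactly. For sparse vectors and Gaussian equations, a sketch only slightly larger than the sparsity gives termination in $\nu\log^Cn$ steps. In this regime a large $\lambda$ or a tiny entry causes no stagnation.

The iteration bound assumes exact projections, fresh Gaussian equations and $\lambda\ge\tau^5\|\bar x\|_1$. The exponent $C(\delta)$ produced by the proof is large, so the bound is asymptotic. It remains open to prove comparable bounds for $\lambda$ of order $\|\bar x\|_\infty$, for $\tau=s+o(s)$, for sketches reused under the adaptive rules of [1], and for the nuclear norm.

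## References

[1] Z.-Y. Yuan, L. Zhang, H. Wang, H. Zhang. Adaptively sketched Bregman projection methods for linear systems. arXiv:2112.14456.

[2] T. Strohmer, R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.* 15, 2009.

[3] R. M. Gower, P. Richtárik. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.* 36, 2015.

[4] D. A. Lorenz, S. Wenger, F. Schöpfer, M. Magnor. A sparse Kaczmarz solver and a linearized Bregman method for online compressed sensing. arXiv:1403.7543.

[5] F. Schöpfer, D. A. Lorenz. Linear convergence of the randomized sparse Kaczmarz method. *Math. Program.* 173, 2019.

[6] V. Kostic, S. Salzo. The method of Bregman projections in deterministic and stochastic convex feasibility problems. arXiv:2101.01704.

[7] L. Tondji, D. A. Lorenz. Faster randomized block sparse Kaczmarz by averaging. arXiv:2203.10838.

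[8] D. A. Lorenz, M. Winkler. Minimal error momentum Bregman-Kaczmarz. arXiv:2307.15435.

[9] L. Zhang, H. Chen, H. Wang, H. Zhang. Stochastic block Bregman projection with Polyak-like stepsize for possibly inconsistent convex feasibility problems. arXiv:2603.29348.

[10] V. Leplat, Z. Dong, J. Yin. A unified framework for randomized row-action methods for structured data fitting and constraint geometry. arXiv:2610.14764.

[11] M. Dereziński, E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. arXiv:2208.09585.

[12] W. Yin, S. Osher, D. Goldfarb, J. Darbon. Bregman iterative algorithms for $\ell_1$-minimization with applications to compressed sensing. *SIAM J. Imaging Sci.* 1, 2008.

[13] S. Osher, Y. Mao, B. Dong, W. Yin. Fast linearized Bregman iteration for compressive sensing and sparse denoising. *Commun. Math. Sci.* 8, 2010.

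[14] D. L. Donoho, J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.* 22, 2009.

[15] Rank transitions in randomly projected linear programs. arXiv:2612.27399.

[16] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317, 1988.

[17] K. L. Clarkson, P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.

[18] J. G. Wendel. A problem in geometric probability. *Math. Scand.* 11, 1962.

[19] S. A. Vavasis, Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.* 74, 1996.

[20] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

[21] N. Halko, P. G. Martinsson, J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.* 53, 2011.
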